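# Tight Lower Bounds for Semi-Supervised Learning with Meta-Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine the worst-case complexity of the meta-gradient pseudo-labeling algorithm of Zhang et al. (2021). Their analysis assumes a smooth squared loss $G$ on the labeled data, a bounded Jacobian, and an unlabeled set that contains the labeled one. With full labeled batches, it reaches $\|\nabla G\|^2\le\epsilon$ in $O(1/\epsilon^2)$ steps. We show that no optimizer acting on the algorithm's update directions, however adaptive or randomized, improves this rate, even with nine classes. With labeled mini-batches and no limit on the number of classes or examples, we prove that the complexity is $\Theta(1/\epsilon^4)$. Training directly on the labels takes $O(1/\epsilon)$ and $O(1/\epsilon^2)$ steps, so the exponent doubles in both settings. For full unlabeled batches, our bounds also match in the ratio of unlabeled to labeled data. The lower bounds use high-dimensional models and disregard stationary points whose loss is far above the initial loss. For the Kullback–Leibler labeled loss, they hold without this exclusion.

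## 1 Introduction

Many semi-supervised learning (SSL) methods train a classifier on pseudo labels of the unlabeled data. Zhang et al. (2021) choose these labels by differentiating the labeled loss $G$ through one training step. They prove that their Algorithm 1 achieves
$$\min_{t\le T}\mathbb E\|\nabla G(\theta_t)\|^2\le C/\sqrt T,$$
and they note that stochastic gradient descent (SGD) has the same rate.

However, the two rates refer to different settings. The guarantee for the meta-gradient method uses all labeled data at every step, in which case gradient descent converges at rate $1/T$. This leaves two questions. Could a sharper analysis, or a better optimizer in the last line of the algorithm, recover the faster rate? And what is the rate when the labeled data are sampled in mini-batches, as they are for SGD?

We answer both questions under the assumptions of Zhang et al. The algorithm passes to its optimizer the labeled gradient multiplied by a Gauss–Newton matrix of the unlabeled batch. We construct classifiers for which this matrix cancels one component of the gradient exactly. That component stays invisible until the optimizer has solved a second problem, at the square of the requested accuracy. Table 1 summarizes the results.

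**Table 1.** Steps needed to visit an $\epsilon$-solution (Section 3.1) in arbitrary dimension. The unlabeled batch is full, $\rho$ is the labeled fraction of the data, and the other parameters are fixed in the range of Theorems 2 and 3.

| Labeled batch | Training on the labels | Meta-gradient, previous bound | Meta-gradient, best optimizer |
|---|---|---|---|
| Full | $O(\epsilon^{-1})$ | $O(\epsilon^{-2})$ for fixed data | $\Theta(\rho^{-1}\epsilon^{-2})$, with nine classes |
| Mini-batch | $O(\epsilon^{-2})$ | none | $\Theta(\rho^{-2}\epsilon^{-4})$, with classes and examples unrestricted |

## 2 Related Work

**Meta-Gradients in Semi-Supervised Learning.** Ren et al. (2018) learn example weights by differentiating a validation loss through one step, and state an $O(1/\epsilon^2)$ rate for full validation batches. Zhang et al. (2021) learn pseudo labels in this way, and theirs is the closest work to ours. Wang et al. (2020) learn weights for pseudo-labeled examples, and Pham et al. (2021) learn a teacher network. For a related label-learning method, Jackson and Schulman (2019) study how the unlabeled covariance affects the speed of linear regression. Das et al. (2026) give a quadratic example on which one-step data weighting fails. We know of no earlier lower bound for the pseudo-label update that covers arbitrary optimizers.

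**Lower Bounds for Non-Convex Optimization.** With direct access to gradients, reaching $\|\nabla G\|^2\le\epsilon$ requires $\Omega(1/\epsilon)$ exact queries (Carmon et al., 2020) or $\Omega(1/\epsilon^2)$ noisy queries (Arjevani et al., 2023). Gradient descent and SGD attain these bounds (Ghadimi and Lan, 2013), so they cannot separate meta-gradients from supervised training. Lower bounds for bilevel optimization (Kwon et al., 2024; Gu et al., 2026) concern a different oracle and a different objective, namely the outer loss at the exact inner solution.

We borrow several tools. Our chain function is a block version of that of Carmon et al., and we rotate it randomly as they do. Placing noise on the next link of the chain is an idea of Arjevani et al. Tracking the overlap with a planted vector is familiar from Simchowitz et al. (2018). Prescribing a Gram matrix with small, rapidly rotating circles goes back to Nash (1954). The new ingredients are the exact cancellation by a classifier's own Gauss–Newton matrix, and a form of it that survives mini-batch noise.

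## 3 Proposed Lower Bounds

Let $x_1,\dots,x_{N^u}$ be the unlabeled examples. The first $N^l$ of them also carry one-hot labels $y_k$, and $\rho=N^l/N^u$. The prediction $f_i(\theta)=f(x_i;\theta)$ is a probability vector on $K$ classes, smooth in $\theta$, with Jacobian $J_i$. As in the proof of Theorem 2 of Zhang et al., the labeled loss is
$$G(\theta)=\frac1{N^l}\sum_{k=1}^{N^l}\ell_k(\theta),\qquad \ell_k(\theta)=\|f_k(\theta)-y_k\|^2 .$$
Training starts at $\theta_1=0$, and matrix norms are operator norms. A problem is *admissible* if:

1. $\nabla G$ is $L_0$-Lipschitz.
2. $\|J_i(\theta)\|\le M$ for all $i$ and $\theta$.
3. $G(\theta_1)-\inf G\le\Delta$.
4. $\frac1{N^l}\sum_k\|\nabla\ell_k(\theta)-\nabla G(\theta)\|^2\le\sigma^2$ for all $\theta$.

The first two conditions are those of Zhang et al. The last two name quantities that are then automatically finite. Appendix A collects the notation.

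### 3.1 What the Optimizer Receives

At step $t$, an unlabeled batch $\mathcal B_t$ of size $B^u$ and a labeled batch of size $B^l$ are drawn. Each is a uniformly random subset, independent of the other and of the past. Let $\hat g_t$ be the average of $\nabla\ell_k(\theta_t)$ over the labeled batch.

The algorithm starts from the pseudo labels $\tilde y_i=f_i(\theta_t)$, at which its trial step is zero. For the squared consistency loss and learning rates $\alpha_t,\beta_t$, the meta-gradient and the updated pseudo labels are therefore
$$\nabla\tilde y_i=\frac{2\alpha_t}{B^u}J_i\hat g_t,\qquad \hat y_i=\tilde y_i-\beta_t\nabla\tilde y_i .$$
The gradient handed to the optimizer equals $(4\alpha_t\beta_t/B^u)\,v_t$, where
$$v_t=F_t\hat g_t,\qquad F_t=\frac1{B^u}\sum_{i\in\mathcal B_t}J_i^\top J_i .\tag{1}$$

An *optimizer* is any measurable, possibly randomized, rule that chooses $\theta_{t+1}$ from $v_1,\dots,v_t$ and the following side information:

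- the labels and the batch indices;
- all predictions at the iterates so far, and hence the exact losses;
- all meta-gradients and pseudo labels so far.

This includes momentum, Adam, weight decay and quasi-Newton rules. It also includes line searches, with each trial point counted as a step. The iterates need not be bounded or lie in the span of past directions.

We call $\theta$ an *$\epsilon$-solution* if
$$\|\nabla G(\theta)\|^2\le\epsilon\qquad\text{and}\qquad G(\theta)\le\inf G+4\Delta .\tag{2}$$
The second requirement excludes plateaus of the bounded squared loss that lie well above the initial loss. It holds automatically for a method that never increases $G$.

### 3.2 Hiding a Gradient Direction

We first describe the construction informally, with $L_0,M,\Delta,\rho$ of order one. Take $G=H+W$, where $H$ and $W$ depend on disjoint parameters. The function $W$ has slope $s\approx\sqrt\epsilon$ toward an unknown point. The function $H$ is a chain whose gradient norm stays above $\delta$ for about $1/\delta^2$ queries.

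The outputs that determine the loss contribute $\nabla G\nabla G^\top$ to $F_t$. When $\|\nabla H\|\approx\delta\ll s$, this puts about $s^2\nabla W$ into $v_t$. We add outputs that leave the loss unchanged and contribute
$$a^2(\nabla H-\lambda\nabla W)(\nabla H-\lambda\nabla W)^\top .$$
They put $-a^2\lambda(\delta^2-\lambda s^2)\nabla W$ into $v_t$. The Jacobian bound allows $a\approx1/\delta$, and the best choice of $\lambda$ is about $\delta^2/s^2$. The two terms can thus cancel once $\delta\gtrsim s^2$. The optimizer then spends $1/\delta^2\approx1/\epsilon^2$ steps on $H$ before it sees $\nabla W$.

### 3.3 Labeled Mini-Batches

With mini-batches, we make each link of the chain cost a further $1/\delta^2$ steps. The rare, large gradients used by Arjevani et al. are unavailable, because the Jacobian bound also bounds every $\nabla\ell_k$. Instead, each link hides a high-dimensional vector, and each labeled example adds bounded noise along one coordinate.

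This noise disturbs the exact cancellation. We let a small amount of it pass into the parameters of $W$, where it masks the remaining signal. The total cost is $1/\delta^4\approx1/\epsilon^4$.

### 3.4 Convergence Analysis

Define
$$T_*(\rho)=\frac{L_0\Delta M^2}{\rho\,\epsilon^2}\left(1+\frac{M^2\sigma^2}{\rho\,B^l\epsilon^2}\right),$$
where $\sigma$ is read as $0$ if $B^l=N^l$. Below, $c$ and $C$ are positive absolute constants. The proofs are in Appendix B.

**Theorem 1.** *For every admissible problem and all batch sizes, the update $\theta_{t+1}=\theta_t-\eta v_t$ with*
$$\eta=\min\left\{\frac1{L_0M^2},\ \frac{\rho B^l\epsilon^2}{16L_0M^4\sigma^2}\right\}$$
*visits an $\epsilon$-solution within $1+CT_*(\rho)$ iterates with probability at least $2/3$.*

This is the algorithm of Zhang et al. with plain SGD steps and $4\alpha_t^2\beta_t/B^u=\eta$. The lower bounds hold in the range
$$\Delta\le1/20,\qquad L_0\Delta\le M^2,\qquad \epsilon\le cL_0\Delta .\tag{3}$$

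**Theorem 2.** *Assume (3). Fix any $N^l\le N^u$ and $B^u\le N^u$, and let $B^l=N^l$. Put $\bar\rho=\rho$ if $B^u\in\{1,N^u\}$, and $\bar\rho=1$ otherwise. For every optimizer, there is an admissible problem with nine classes on which, with probability at least $2/3$, no iterate $\theta_t$ with*
$$t\le c\,\frac{L_0\Delta M^2}{\bar\rho\,\epsilon^2}$$
*is an $\epsilon$-solution.*

**Theorem 3.** *Assume (3) and $0<\sigma\le M$. Fix $B^l$ and a ratio $\rho$ with $1/\rho$ an integer. Let the unlabeled batch be either the full set, with $\bar\rho=\rho$, or of any fixed size, with $\bar\rho=1$. For every optimizer, there is an admissible problem with $N^l/N^u=\rho$ on which, with probability at least $2/3$, no iterate $\theta_t$ with*
$$t\le c\,T_*(\bar\rho)$$
*is an $\epsilon$-solution. The numbers of classes and examples grow as $\epsilon\to0$.*

**Remarks.** (i) The rate of Zhang et al. is tight. Under their step-size condition, $G$ never increases. For each sufficiently large $T$, Theorem 2 then gives a problem with
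$$\min_{t\le T}\mathbb E\|\nabla G(\theta_t)\|^2\ge cM\sqrt{\frac{L_0\Delta}{\bar\rho\,T}} .$$
For $B^u=1$ and constant rates with $\alpha^2\beta=1/(8M^2L_0)$, the constant in their proof is $O(M\sqrt{L_0/\rho})$. Taking $\Delta=1/20$ shows that this constant is also optimal up to an absolute factor, provided $L_0\le20M^2$.

(ii) SGD on the labels needs $O\big(\frac{L_0\Delta}{\epsilon}(1+\frac{\sigma^2}{B^l\epsilon})\big)$ steps. The quantity $T_*(\rho)$ is this expression with $\epsilon$ replaced by $\rho\epsilon^2/M^2$.

(iii) Theorems 2 and 3 also hold for the Kullback–Leibler labeled loss, and then the second requirement in (2) can be dropped (Appendix B.6). We claim a matching upper bound only for the squared loss.

(iv) The lower bounds concern the direction (1). They do not cover other pseudo-label rules, or methods that also train directly on the labels, such as Algorithm 2 of Zhang et al. The hard classifiers have a parameter dimension that grows as $\epsilon\to0$. They also have large second derivatives, which the assumptions allow.

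## 4 Conclusion

We have shown that, under the assumptions of Zhang et al., plain SGD steps are worst-case optimal for the meta-gradient direction. The complexity is $\Theta(1/\epsilon^2)$ with full labeled batches and $\Theta(1/\epsilon^4)$ with mini-batches. A faster guarantee requires a different direction or stronger assumptions. We leave open the exact exponents for classifiers with Lipschitz Jacobians, and the mini-batch exponent for a fixed number of classes.

## A Table of Notations

| Symbol | Description |
|---|---|
| $\hat g_t,\ F_t,\ v_t$ | Labeled gradient, Gauss–Newton matrix and update direction |
| $z=(z_0,\dots,z_n)$ | Parameters before rotation, with blocks $z_i\in\mathbb R^m$ |
| $b$ | A fixed unit vector in $\mathbb R^m$ |
| $H,\ \delta$ | Chain function of $z_1,\dots,z_n$, and its scale |
| $W,\ s$ | Hidden function of $z_0$, and its scale |
| $S,\ u$ | $H+W$ and $\Vert\nabla H\Vert^2$ |
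| $Z_k,\ \zeta_k$ | Noise in the $k$-th labeled loss, and its gradient |
| $E_i,\ q_i$ | Explored subspace of block $i$, and squared norm of the projection of $b$ onto it |
| $x^{\otimes2},\ \nabla_i$ | $xx^\top$, and the gradient with respect to $z_i$ |

## B Convergence Analysis of the Meta-Gradient Direction

We treat the two lower bounds together. Theorem 2 is the *noiseless case* and Theorem 3 is the *noisy case*.

It suffices to take $L_0=1$ and build a problem that is admissible with $C_1,C_1M,C_1\sigma$ in place of $L_0,M,\sigma$, for an absolute $C_1\ge1$. For general parameters, apply this construction with $M/\sqrt{L_0}$, $\sigma/\sqrt{L_0}$ and $C_1^2\epsilon/L_0$, and evaluate the classifier at $\sqrt{L_0}\,\theta/C_1$. The result is admissible for the original parameters, and the step bound changes by an absolute factor.

We therefore assume $8\epsilon\le\Delta\le\min\{M^2,1/20\}$. Let $r=\rho$ if the unlabeled batch is full, and $r=1$ otherwise. Set
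$$s=\sqrt{2\epsilon},\qquad \delta=\frac{\sqrt r\,s^2}{M},\qquad n=\left\lfloor\frac{\Delta}{4\delta^2}\right\rfloor .$$
Then $s^2\le\Delta/4$, $\delta\le s/2$ and $n\ge\Delta/(8\delta^2)$.

These parameters and the horizon $T$ are fixed first. The block dimension $m$ is then taken large, and finally a frequency $\omega\ge m$ is taken large in terms of $m$. The notation $o(1)$ refers to $m\to\infty$ and is uniform over points and subspaces.

### B.1 Lemma on the Labeled Loss

Let $d_0=\|z_0/s-b\|$, and $d_i=\|z_i/\delta-b\|$ for $i\ge1$. Write $\nu(x)=\sqrt{1+\|x\|^2}$. Fix three smooth scalar functions:

- $\Gamma$ is non-increasing, equals $1$ on $[0,1/4]$, and equals $0$ on $[1/2,\infty)$.
- $\varrho$ is constant near $0$, has $0\le\varrho'\le1$, and satisfies $\varrho(t)=t$ for $t\ge1/4$.
- $\kappa(t)=1/4+t$ for $t\le5\Delta$, and $\kappa$ is constant for $t\ge6\Delta$, with $0\le\kappa'\le1$ and $|\kappa''|\le C/\Delta$.

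Put $\gamma_1=1$ and $\gamma_i=\Gamma(d_{i-1})$ for $i\ge2$. Put $h_i=\nu(z_i/\delta-b)-\nu(z_i/\delta)-1$, which lies in $[-2,0]$ because $\nu$ is 1-Lipschitz. Define
$$H=\delta^2\sum_{i=1}^n\big[\nu(z_i/\delta)-1+\gamma_ih_i\big],\qquad W=s^2\varrho(d_0),$$
$$S=H+W,\qquad G=\kappa(S),\qquad u=\|\nabla H\|^2 .$$
Note that $\nabla H\perp\nabla W$ and $\|\nabla W\|\le s$, with equality when $d_0\ge1/4$.

**Lemma 1.**

*(a) $\|\nabla^2H\|\le C$, $\|\nabla^2G\|\le C$ and $\|\nabla S\|^2\le C\Delta$. Also $0.225\le G\le0.55$ and $G(0)-\inf G\le\Delta$.*

*(b) If $d_n>1/4$, then $u\ge\delta^2/17$.*

*(c) Every $\epsilon$-solution has $d_0<1/4$.*

*Proof.* (a) The functions $\nu(x)$, $\Gamma(\|x\|)$ and $\varrho(\|x\|)$ have first and second derivatives bounded independently of $m$. Hence $\|\nabla_iH\|\le C\delta$, and $\nabla^2S$ is block tridiagonal with bounded blocks. This gives $\|\nabla^2H\|\le\|\nabla^2S\|\le C$ and $\|\nabla S\|^2\le Cn\delta^2+s^2\le C\Delta$. It follows that $\nabla^2G=\kappa'\nabla^2S+\kappa''(\nabla S)^{\otimes2}$ is bounded. The other claims follow from $S\ge-2n\delta^2\ge-\Delta/2$ and $S(0)\le s^2\le\Delta/4$.

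(b) Let $i\ge1$ be the first index with $d_i>1/4$. Then $\gamma_i=1$, and
$$\nabla_iH=\delta\left(\frac1{\sqrt{1+d_i^2}}+\frac{\Gamma'(d_i)h_{i+1}}{d_i}\right)(z_i/\delta-b),$$
where $h_{n+1}=0$. Since $\Gamma'(d_i)h_{i+1}\ge0$, the norm is at least $\delta d_i/\sqrt{1+d_i^2}\ge\delta/\sqrt{17}$.

(c) An $\epsilon$-solution has $G\le G(0)+4\Delta<\kappa(5\Delta)$, so $\nabla G=\nabla S$ there. If $d_0\ge1/4$, this gives $\|\nabla G\|^2\ge s^2>\epsilon$, a contradiction. ∎

### B.2 Lemma of Exact Cancellation

We now build a classifier whose labeled loss is $G$. The *Gram matrix* of a map with Jacobian $J$ is $J^\top J$. Gram matrices add when maps are concatenated. For scalar functions $a$ and $\varphi$, the *circle*
$$\mathcal O(a,\varphi)=\frac a\omega(\cos\omega\varphi,\ \sin\omega\varphi)$$
has Gram matrix $a^2(\nabla\varphi)^{\otimes2}+\omega^{-2}(\nabla a)^{\otimes2}$.

**Noise.** In the noiseless case, set $Z_k=0$, $\zeta_k=0$, $\mu=0$ and $D=0$.

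In the noisy case, set $\mu=rs^2$ and $D=\operatorname{diag}(\mu I_m,M^2I_{mn})$. Let $\tilde\Gamma$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[2/3,\infty)$. Put $\tilde\gamma_1=1$, $\tilde\gamma_i=\tilde\Gamma(d_{i-1})$ for $i\ge2$, and
$$\chi_0=1,\qquad \chi_i=\tilde\gamma_i\prod_{i'=i+1}^n(1-\tilde\gamma_{i'})\quad(1\le i\le n).$$
Then $\sum_{i\ge1}\chi_i=1$.

Let $\psi$ be a smoothed triangle wave with $\psi(t+m)=-\psi(t)$, $|\psi|\le m$ and $|\psi'|\le1$, such that $|\psi'(t)|=1$ whenever $\operatorname{dist}(t,m\mathbb Z)\ge1/2$. Take $N^l=2m^2$ labeled examples, indexed by $k=(j,l)\in[m]\times[2m]$, and define
$$Z_k=\frac\sigma\omega\sum_{i=0}^n\chi_i\,\psi(\omega z_{i,j}+l).$$
Pairing $l$ with $l+m$ gives $\sum_kZ_k=0$. With $e_{i,j}$ denoting the coordinate vectors,
$$\zeta_k:=\nabla Z_k=\sigma\sum_i\chi_i\,\psi'(\omega z_{i,j}+l)\,e_{i,j}+\frac\sigma\omega\sum_i\psi(\omega z_{i,j}+l)\nabla\chi_i .\tag{4}$$
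For large $\omega$, we have $|Z_k|\le1/50$, and the last term in (4) has norm at most $\sigma/m$. Since $\sum_i\chi_i^2\le2$, Cauchy–Schwarz and averaging over $j$ give, for every vector $x$,
$$\|\zeta_k\|\le2\sigma,\qquad \frac1{N^l}\sum_k\langle\zeta_k,x\rangle^2\le\frac{6\sigma^2}{m}\|x\|^2 .\tag{5}$$

**Shared outputs.** Put
$$\Lambda=9r(u+s^2)+\mu,\qquad \lambda_1=\frac{\delta^2}{100s^2},\qquad\lambda_2=\frac12 .$$
Choose smooth functions $\pi_1,\pi_2$ with values in $[0,1]$, supported in $(\delta^2/50,2s^2)$ and $(s^2,\infty)$ respectively, with $\pi_1^2+\pi_2^2=1$ on $[\delta^2/17,\infty)$. For $u$ in the support of $\pi_j$, we have $\lambda_js^2\le u/2$. For $j=1,2$, define
$$\varphi_j=H-\lambda_jW,\qquad a_j=\pi_j(u)\sqrt{\frac{\Lambda}{\lambda_j(u-\lambda_js^2)}} .$$
These amplitudes are smooth functions of $u\in[0,C\Delta]$ and do not depend on $m$. Let $a_3=(\bar a-a_1^2-a_2^2)^{1/2}$, where $\bar a$ is one plus the maximum of $a_1^2+a_2^2$ on that interval.

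The *shared outputs* are $\mathcal O(a_1,\varphi_1)$, $\mathcal O(a_2,\varphi_2)$ and the scalar $a_3/\omega$. Together they have constant norm. In the noisy case, we also include all circles $\mathcal O(1,\sqrt\mu\,z_{0,j})$ and $\mathcal O(1,Mz_{i,j})$ for $i\ge1$. These add $D$ to the Gram matrix.

**Label outputs.** For a labeled example, put $\ell_k=G+Z_k\in[1/5,3/5]$. Its *label outputs* are
$$P(\ell_k),\qquad\mathcal O(1,Q(\ell_k)),\qquad\mathcal O(1,2G-2Z_k),\qquad\mathcal O(1,V(S)),$$
where
$$P(t)=R_K-\sqrt{t-R_\omega^2},\qquad Q'=\sqrt{4-P'^2},\qquad V'=\sqrt{9-8\kappa'^2}.$$
Here $K-1$ is the total number of label and shared coordinates, and $R_K=\sqrt{1-1/K}$. The constant $R_\omega$ is the norm of all these coordinates other than $P(\ell_k)$. It does not depend on the phases, and $R_\omega\le1/(6K)$ for large $\omega$. Thus $\ell_k-R_\omega^2\ge1/8$ and $P'(\ell_k)^2\le2$, so all outputs are smooth.

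The label outputs have Gram matrix
$$4(\nabla G+\zeta_k)^{\otimes2}+4(\nabla G-\zeta_k)^{\otimes2}+(9-8\kappa'^2)(\nabla S)^{\otimes2}=9(\nabla S)^{\otimes2}+8\zeta_k^{\otimes2}.\tag{6}$$
In the noiseless case, we replace the three circles by the single circle $\mathcal O(1,V(S))$ with $V'^2=9-((P\circ\kappa)')^2$. This has the same effect on the Gram matrix. There are then $3+5$ coordinates, so $K=9$.

**Predictions.** Give every labeled example the label $y=(1,0,\dots,0)$. Let $\Xi$ be a linear isometry from $\mathbb R^{K-1}$ onto the sum-zero subspace of $\mathbb R^K$ that maps the first basis vector to $(y-\mathbf 1/K)/R_K$. Set
$$f_i=\mathbf 1/K+\Xi\,o_i .$$
For a labeled example, $o_i$ lists its label outputs, beginning with $P(\ell_i)$, and then the shared outputs. The other examples depend on the batch regime:

- *Full batch.* They have the shared outputs, and zeros in place of the label outputs.
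- *Single example* (noiseless case with $B^u=1<N^u$). They have $o_i=0$.
- *All other regimes.* They are built like a labeled example with $Z_k=0$.

Finally, define
$$F=9r(\nabla S)^{\otimes2}+\sum_{j=1}^2a_j^2(\nabla\varphi_j)^{\otimes2}+D+\omega^{-2}\sum_{j=1}^3a_j'(u)^2(\nabla u)^{\otimes2}.$$

**Lemma 2.**

*(a) Each $f_i$ is a probability vector, and $\|f_k-y\|^2=G+Z_k$ for labeled $k$. Hence the labeled loss is $G$ and the gradient variance is at most $4\sigma^2$. Moreover, $\|J_i\|\le CM$.*

*(b) In the single-example regime, $F_t=0$ when the sampled example has no label. In every other case,*
$$F_t=F+\frac8{B^u}\sum_{\text{labeled }k\in\mathcal B_t}\zeta_k^{\otimes2}.$$

*(c) If $d_0,d_n>1/4$, then*
$$F\nabla S=A\nabla H+A'\nabla u,$$
*where $0\le A\le C_2M^2$ for an absolute constant $C_2$, and $A'=o(1)$. In particular, block $0$ of $F\nabla S$ is exactly zero.*

*Proof.* (a) Since $\Xi$ is an isometry,
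$$\|f_k-y\|^2=(P(\ell_k)-R_K)^2+R_\omega^2=\ell_k .$$
The vector $f_k$ lies within $R_\omega$ of $(1-P/R_K)\mathbf 1/K+(P/R_K)y$, where $0\le P/R_K\le2/3$. Its entries are therefore at least $1/(3K)-R_\omega>0$, and they sum to one. The same argument applies to the other examples. The variance bound follows from (5).

For the Jacobian, note that $\|\nabla\varphi_j\|^2\le u+\lambda_j^2s^2\le2u$ wherever $a_j\ne0$. Also $a_j^2u\le2\pi_j^2\Lambda/\lambda_j$ and $\Lambda\le10r(u+s^2)$. Using the supports of $\pi_1$ and $\pi_2$, we obtain
$$a_1^2u\le\frac{6000\,rs^4}{\delta^2}=6000M^2,\qquad a_2^2u\le80u\le CM^2 .\tag{7}$$
The matrices (6) and $D$ have norm at most $CM^2$, because $\Delta\le M^2$ and $\sigma\le M$. The vector $\nabla u=2\nabla^2H\,\nabla H$ is bounded independently of $m$, so the terms carrying $\omega^{-2}$ are $o(1)$. Summing the Gram matrices gives $\|J_i\|^2\le CM^2$.

(b) Average the Gram matrices over the batch. In the full-batch regime, a fraction $\rho=r$ of the examples has label outputs. In the other regimes $r=1$, and every example with $o_i\neq0$ has them.

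(c) Here $\|\nabla S\|^2=u+s^2$ and $\langle\nabla\varphi_j,\nabla S\rangle=u-\lambda_js^2$. The coefficient of $\nabla W$ in $F\nabla S$ is
$$9r(u+s^2)+\mu-\sum_{j=1}^2\lambda_ja_j^2(u-\lambda_js^2)=\Lambda\,(1-\pi_1^2-\pi_2^2),$$
which vanishes by Lemma 1(b). The coefficient of $\nabla H$ is
$$9r(u+s^2)+\sum_{j=1}^2a_j^2(u-\lambda_js^2),$$
plus $M^2$ in the noisy case. It lies in $[0,C_2M^2]$ by (7). The remaining term is a multiple of $\nabla u$ with coefficient $O(\omega^{-2})$. ∎

### B.3 Lemma of One-Step Progress

Put $p=1$ in the noiseless case and $p=\min\{1,\,5C_2^2B^l\delta^2/\sigma^2\}$ in the noisy case.

**Lemma 3.** *Let $E_0,\dots,E_n\subset\mathbb R^m$ be subspaces of dimension at most $2T$, and let $q_i$ be the squared norm of the projection of $b$ onto $E_i$. Suppose that $q_0<1/2$ and that, for some $I\in[n]$, $q_i<1/2$ for all $i\ge I$. Let $z$ satisfy $z_i\in E_i$ for all $i$, and let $v$ be the direction (1) at $z$ for fresh batches. Adjoin block $i$ of $v$ to $E_i$ for every $i$. Then:*

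*(a) $q_i$ is unchanged for all $i>I$.*

*(b) With probability $1-o(1)$, $q_I$ increases by at most $p$ and $q_0$ increases by at most $1/(8T)$.*

*Proof.* For $i=0$ and for $i\ge I$, we have $d_i^2\ge1-q_i>1/2$, so $d_i>2/3$. Thus Lemma 2(c) applies. Moreover, $\gamma_i$ and $\tilde\gamma_i$ vanish near $z$ for all $i>I$. This has two consequences near $z$:

- $H$ is a function of $z_1,\dots,z_I$ plus a sum of radial functions of the later blocks. The same is then true of $u$.
- $\chi_i=0$ for $i>I$, and $\chi_I=\tilde\gamma_I$. No $\chi_i$ depends on $z_0$ or on $z_I,\dots,z_n$.

For $i>I$, it follows that $\nabla_iH$ and $\nabla_iu$ are multiples of $z_i$, and that block $i$ of each $\zeta_k$ vanishes.

In the noiseless case, $v$ is a linear combination of $\nabla H$ and $\nabla u$. Its block $0$ is zero, and its block $i$ lies in $E_i$ for $i>I$. Since $p=1$, both claims follow.

In the noisy case, write $\hat g=\kappa'\nabla S+\bar\zeta$, where $\bar\zeta$ averages $\zeta_k$ over the labeled batch. Lemma 2 gives
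$$v=\kappa'A\nabla H+D\bar\zeta+c_1\nabla H+c_2\nabla W+c_3\nabla u+\sum_kc_k'\zeta_k .\tag{8}$$
The coefficients $c_1,c_2$ are linear combinations of $\langle\nabla H,\bar\zeta\rangle$ and $\langle\nabla W,\bar\zeta\rangle$, with weights bounded independently of $m$. We have $c_3=O(\omega^{-2})$. Finally, $c_k'=8\langle\zeta_k,\hat g\rangle/B^u$ if $k$ is in the unlabeled batch, and $c_k'=0$ otherwise. By (5) and the independence of the two batches,
$$\mathbb E\Big[|c_1|+|c_2|+|c_3|+\sum_k|c_k'|\Big]=o(1).\tag{9}$$
Claim (a) is immediate from (8).

For $i\in\{0,I\}$, the last term of (4) has no component in block $i$. Hence block $i$ of each $\zeta_k$ has norm at most $\sigma\chi_i$, and block $i$ of $\bar\zeta$ is $\chi_i\xi_i$, where
$$\xi_i=\frac\sigma{B^l}\sum_{(j,l)\text{ in the labeled batch}}\psi'(\omega z_{i,j}+l)\,e_j .$$

Consider block $I$. If $I\ge2$ and $d_{I-1}>1/2$, then $\gamma_I$ vanishes near $z$, so $\nabla_IH$ and $\nabla_Iu$ are multiples of $z_I$. Otherwise $\chi_I=1$, and modulo multiples of $z_I$,
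$$\nabla_IH\equiv-\frac{\delta\gamma_I}{\nu(z_I/\delta-b)}\,b .$$
In both cases, (8) and (9) show that blocks $I$ and $0$ of $v$ satisfy
$$v_{[I]}\equiv\chi_IM^2(\xi_I+\vartheta b+w_I)\pmod{E_I},\qquad v_{[0]}=\mu(\xi_0+w_0),\tag{10}$$
with $|\vartheta|\le C_2\delta$ and $\mathbb E\|w_I\|+\mathbb E\|w_0\|=o(1)$.

Fix $i\in\{0,I\}$, and let $\Pi$ be the projection onto $E_i^\perp$. The sampled indices $j$ are distinct except with probability at most $(B^l)^2/m$. Each sampled slope $\psi'$ is $\pm1$ except with probability at most $1/m$. Thus $\|\xi_i\|=\sigma/\sqrt{B^l}$ with probability $1-o(1)$. Since each sampled $j$ is uniform,
$$\mathbb E\|\xi_i-\Pi\xi_i\|\le\sigma\sqrt{2T/m},\qquad\mathbb E|\langle\Pi b,\xi_i\rangle|\le\sigma/\sqrt m .$$

Adjoining a vector $x\notin E_i$ raises $q_i$ by $\langle\Pi b,x\rangle^2/\|\Pi x\|^2$. Take $x=\xi_i+\vartheta b+w_i$ with $|\vartheta|\le\sigma/(2\sqrt{B^l})$. By Markov's inequality, with probability $1-o(1)$ the increase is at most
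$$\left(\frac{|\vartheta|+o(1)}{\sigma/(2\sqrt{B^l})-o(1)}\right)^2=\frac{4B^l\vartheta^2}{\sigma^2}+o(1).$$
For block $0$ we have $\vartheta=0$, which gives the claim. For block $I$, there is nothing to prove if $\chi_I=0$ or $p=1$. Otherwise $C_2\delta\le\sigma/(2\sqrt{B^l})$, and the increase is at most $4p/5+o(1)\le p$. ∎

### B.4 Proof of Theorem 1

Let $g=\nabla G(\theta_t)$ and $\bar F=\frac1{N^u}\sum_iJ_i^\top J_i$. We begin with the Cauchy–Schwarz step of Zhang et al. Since $\|f_k-y_k\|^2\le2$,
$$\|g\|^4=\Big(\frac2{N^l}\sum_{k}\langle J_kg,f_k-y_k\rangle\Big)^2\le\frac8{N^l}\sum_k\|J_kg\|^2\le\frac8\rho\,g^\top\bar Fg .$$

Let $\mathbb E_t$ denote expectation given the past. The batches are independent and $0\preceq F_t\preceq M^2I$, so
$$\mathbb E_tv_t=\bar Fg,\qquad\mathbb E_t\|v_t\|^2\le M^2g^\top\bar Fg+M^4\sigma^2/B^l .$$
Whenever $\|g\|^2>\epsilon$, smoothness and the choice of $\eta$ give
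$$\mathbb E_tG(\theta_{t+1})\le G(\theta_t)-\frac\eta2g^\top\bar Fg+\frac{L_0\eta^2M^4\sigma^2}{2B^l}\le G(\theta_t)-\frac{\eta\rho\epsilon^2}{32}.$$

Let $\tau$ be the first $t$ with $\|\nabla G(\theta_t)\|^2\le\epsilon$. Then
$$G(\theta_{t\wedge\tau})-\inf G+\frac{\eta\rho\epsilon^2}{32}\big((t\wedge\tau)-1\big)$$
is a non-negative supermartingale with initial value at most $\Delta$. Monotone convergence and Fatou's lemma yield
$$\mathbb E[\tau-1]\le\frac{32\Delta}{\eta\rho\epsilon^2}\le512\,T_*(\rho),\qquad\mathbb E[G(\theta_\tau)-\inf G]\le\Delta .$$
By Markov's inequality, $\tau-1>6144\,T_*(\rho)$ has probability at most $1/12$, and $G(\theta_\tau)-\inf G>4\Delta$ has probability at most $1/4$. The two probabilities sum to at most $1/3$. ∎

### B.5 Proof of Theorems 2 and 3

Take $T=\lfloor n/(4\rho)\rfloor$ in the single-example regime, and $T=\lfloor n/(4p)\rfloor$ otherwise. We may assume $T\ge1$.

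**Random rotation.** Let $U=\operatorname{diag}(U_0,\dots,U_n)$ have independent Haar-distributed orthogonal blocks. Run the optimizer on the classifier $\theta\mapsto f_i(U^\top\theta)$, which has the same admissibility constants. Write $z^{(t)}=U^\top\theta_t$. The optimizer receives $Uv^{(t)}$, where $v^{(t)}$ is the direction of the unrotated problem at $z^{(t)}$. All its side information is a function of the points $z^{(t)}$ and the batches.

Condition on the optimizer's random seed. At each step, reveal $z^{(t)}$, then the batches, and then $Uv^{(t)}$. Let $E_i$ be the span of the $i$-th blocks of the vectors $z^{(t)}$ and $v^{(t)}$ whose images under $U$ are known so far. Define $q_i$ as in Lemma 3.

Each revelation about $U$ evaluates $U$ or $U^\top$ at a vector determined by what was revealed before. Invariance of Haar measure and induction therefore give the conditional law of $U$. Its blocks remain independent, $U_i$ is known on $E_i$, and on $E_i^\perp$ it is a uniformly random isometry onto $(U_iE_i)^\perp$.

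Consequently, revealing a new iterate either leaves $E_i$ unchanged or adjoins a uniformly random unit vector of $E_i^\perp$. This raises $q_i$ by at most $1/(m-2T)$ in expectation. By Markov's inequality, with probability $1-o(1)$ the increases caused by iterates, summed over all blocks and all $T$ steps, total at most $1/8$.

**Counting steps.** Call block $i$ *found* once $q_i\ge1/2$. Let the *frontier* $I$ be one plus the largest found index in $[n]$, or $1$ if there is none. Until block $0$ or block $n$ is found, Lemma 3 applies at every step with this $I$. By a union bound, its conclusions hold at all such steps with probability $1-o(1)$. We work on the intersection of this event with the previous one.

Suppose that block $0$ or block $n$ is found within $T$ steps, and consider the first moment this happens. At that moment $q_0\le1/8+T/(8T)=1/4$, so the found block is $n$.

The frontier never decreases, so any block beyond it has gained only from iterates and has $q_i\le1/8$. Blocks $1,\dots,n$ were therefore found in order. Each gained at least $3/8$ from update directions while it was the frontier. This takes at least $3n/(8p)$ steps, which exceeds $T$ outside the single-example regime.

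In the single-example regime, each block requires at least one step that samples a labeled example, since otherwise $v^{(t)}=0$. The expected number of such steps is $\rho T\le n/4$. There are at least $n$ of them with probability at most $1/4$.

**Conclusion.** In every regime, block $0$ remains unfound with probability at least $3/4-o(1)$, which exceeds $2/3$ for large $m$. On this event every iterate has $d_0>2/3$, so none is an $\epsilon$-solution by Lemma 1(c). Averaging over the seed and then over $U$ gives a fixed rotation for which this holds with probability at least $2/3$.

Finally, $\delta^2=4r\epsilon^2/M^2$ and $n\ge\Delta M^2/(32r\epsilon^2)$. In the noisy case, also
$$\frac1p\ge c\left(1+\frac{M^2\sigma^2}{rB^l\epsilon^2}\right).$$
Substituting these into $T$ and undoing the normalization proves both theorems. ∎

### B.6 The Kullback–Leibler Loss

For the label $y=(1,0,\dots,0)$, the Kullback–Leibler loss is $-\log f_{k,1}$. Make two changes to the construction:
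$$\kappa(t)=1/4+t\quad\text{for all }t,\qquad P(t)=\frac{e^{-t}-1/K}{R_K}.$$

All columns of $\Xi$ after the first are orthogonal to both $\mathbf 1$ and $y-\mathbf 1/K$, so their first entries vanish. Hence $f_{k,1}=e^{-\ell_k}$, and the loss equals $\ell_k=G+Z_k\ge1/5$. The other entries of $f_k$ are at least $(1-e^{-1/5})/(K-1)-R_\omega>0$.

We still have $P'^2\le2$, so the Gram matrix formulas, Lemma 3 and Section B.5 are unchanged. Now $\nabla G=\nabla S$ everywhere. Thus $\|\nabla G\|^2\le\epsilon$ alone forces $d_0<1/4$, which proves Remark (iii). ∎
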